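# The Sample Complexity of Learning Smooth Representations for Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned representations can make an independence test far more powerful than a fixed kernel does, but learning them also consumes data. We determine this cost in a nonparametric model of fixed dimension. The variables have bounded densities, and their density ratio is a smooth periodic link function of two unknown smooth, nondegenerate representations of equal dimension.

First, we find the minimax sample size at every level $\alpha\le1/4$. At a fixed level there are four regimes, attained by learning nothing, one representation, one representation and the link, or both representations. In the two middle regimes the other representation is learned only coarsely. Second, we find the best signal-to-noise ratio that any learned kernel or critic can guarantee from a training set of a given size. A logarithmic factor below the minimax sample size, no algorithm improves on a fixed kernel by more than a constant in the worst case.

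The bounds match up to constants, except at one critical smoothness value, where the lower bounds lose the square root of a logarithm. The optimal procedures use exhaustive search and know the parameters of the model.

## 1 Introduction

Deciding from paired observations whether $X$ and $Y$ are dependent is a basic statistical task, and it becomes expensive quickly as dimension grows. Under smoothness $s$ in total dimension $d$, detecting dependence of size $\varepsilon$ takes about $\varepsilon^{-2-d/(2s)}$ samples. Tests based on the Hilbert–Schmidt Independence Criterion (HSIC) and related $U$-statistics attain this rate (Ingster, 1989; Berrett et al., 2021; Albert et al., 2022). For discrete data, Diakonikolas et al. (2021) also found the dependence on the error probability.

One way around the dimension is to look for features $u(X)$ and $v(Y)$ that carry the dependence. Building on Liu et al. (2020), Xu, Liu and Sutherland (2024) train either a pair of deep kernels or a critic $f(x,y)$ to maximize a signal-to-noise ratio. They then run a permutation test on held-out data. Their theory shows that the training criterion converges uniformly. It leaves open when learning reduces the total number of samples, by how much, and what should be learned.

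In estimation, such questions are studied through composite functions (Juditsky et al., 2009; Baraud and Birgé, 2014; Schmidt-Hieber, 2020). Under squared loss the costs of the layers add, so a sufficiently smooth inner map is free. We know of no corresponding minimax theory for independence testing with two unknown representations.

Our first contribution is that theory, for the model in Problem 2.1. In testing, the cost of a representation can *multiply* the cost of the test. The two representations also interact: the search budget spent on the simpler one buys a coarse version of the other at no extra charge. Our second contribution concerns training itself. We bound the signal-to-noise ratio of every learned kernel, and give a learned critic that matches the bound.

The upper bounds combine a new approximation scheme with two familiar ideas: scanning many subspaces (Spokoiny, 1996; Baraud et al., 2003), and testing with a witness fitted on separate data (Gerber et al., 2023; Kim and Ramdas, 2024).

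Most of the work is in the lower bounds. We use Ingster's second-moment method, with representations that are random at every spatial scale, and estimate every moment of the overlap between two alternatives. This prior is related in spirit to the unpredictable paths of Arias-Castro et al. (2008). The step from second moments to the impossibility of learning extends an argument of Banks et al. (2018).

## 2 Dependence Through Unknown Representations

For $\gamma>0$, let $\|f\|_{\mathcal C^\gamma}$ be the Hölder–Zygmund norm. This is $\|f\|_\infty$ plus the least $A$ such that every difference of $f$ of order $\lfloor\gamma\rfloor+1$ and step $a$ is at most $A|a|^\gamma$. For noninteger $\gamma$ it is equivalent to the Hölder norm. For vector-valued maps, take the maximum over coordinates. Write $\mathbb T=\mathbb R/\mathbb Z$.

**Problem 2.1.** Fix integers $1\le k\le\min(d_X,d_Y)$ and numbers $\beta_X,\beta_Y>1$, $s>0$, $B\ge2$. For a law $P$ on $[0,1]^{d_X}\times[0,1]^{d_Y}$, let $Q=P_X\times P_Y$. The class $\mathcal P(\varepsilon)$ consists of all $P$ with $\int|dP-dQ|\ge\varepsilon$ that satisfy the following.

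- **(A)** Both marginals have densities at most $B$.
- **(B)** $dP/dQ=1+g(u(x),v(y))$, where $u,v$ take values in $\mathbb R^k$, the link $g$ has period one in every coordinate, and $\|u\|_{\mathcal C^{\beta_X}},\|v\|_{\mathcal C^{\beta_Y}},\|g\|_{\mathcal C^s}\le B$.
- **(C)** Modulo one, $u(X)$ and $v(Y)$ have densities on $\mathbb T^k$ between $1/B$ and $B$.

Find the least number $n^*(\varepsilon,\alpha)$ of i.i.d. pairs for which some test has level $\alpha$ under every product law and power at least $3/4$ on $\mathcal P(\varepsilon)$.

The marginals and $u,v,g$ are all unknown. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed parameters. Throughout, $\varepsilon$ is smaller than such a constant.

**Budgets and dimensions.** Put $m_X=d_X/\beta_X$ and $m_Y=d_Y/\beta_Y$, and name the variables so that $m_X\le m_Y$. Set
$$\omega=\varepsilon^{-1/s},\qquad K=\omega^k,\qquad M_X=\omega^{m_X},\qquad M_Y=\omega^{m_Y}.$$
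The link must be resolved at scale $1/\omega$. At that scale each feature space has $K$ cells, and describing $u$, $v$ and $g$ takes about $M_X$, $M_Y$ and $K^2$ bits. Define
$$D_X(N)=\omega^{d_X}N^{-(\beta_X-1)(1-k/d_X)},\qquad \tilde D(N)=\omega^{d_Y+k}N^{-\nu},\qquad \nu=\beta_Y-1+\frac{\beta_Yk}{d_Y},$$
and define $D_Y$ like $D_X$.

We will show that a search over $e^{O(N)}$ candidates reduces the problem to a subspace of dimension $O(\Delta(N))$, with $\Delta$ as follows.

| Budget $N\ge1$ | What is learned | $\Delta(N)$ |
|---|---|---|
| $N<M_X$ | $u,v$ coarsely | $D_X(N)D_Y(N)$ |
| $M_X\le N<\min(K^2,M_Y)$ | $u$ fully, $v$ coarsely | $KD_Y(N)$ |
| $\max(M_X,K^2)\le N<M_Y$ | $u,g$ fully, $v$ coarsely | $\tilde D(N)$ |
| $M_Y\le N<K^2$ | $u,v$ fully | $K^2$ |
| $N\ge\max(M_Y,K^2)$ | everything | $N$ |

Both theorems are governed by the function
$$\Gamma(L)=\inf_{N\ge L}\sqrt{N\Delta(N)},\qquad L\ge1.$$
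Call the parameters *critical* if $\beta_Y=2d_Y/(d_Y+k)$, that is $\nu=1$, and also $m_Y>\max(m_X,2k)$.

## 3 Minimax Sample Size

**Theorem 3.1.** *In Problem 2.1 with noncritical parameters, uniformly over $0<\alpha\le1/4$,*
$$n^*(\varepsilon,\alpha)\asymp\varepsilon^{-2}\,\Gamma\bigl(\log(1/\alpha)\bigr).$$
*The lower bound holds even if both marginals are known to be uniform. For critical parameters the upper bound is unchanged, and the lower bound is divided by $\sqrt{\log(1/\varepsilon)}$.*

**Corollary 3.2.** *For fixed $\alpha\le1/4$ and noncritical parameters, $n^*\asymp\varepsilon^{-2-\tau/s}$, where $\tau$ is the least of*
$$\begin{aligned}
\tau_0&=\tfrac12(d_X+d_Y),\\
\tau_1&=\tfrac12\bigl(d_Y+k+m_X-m_X(\beta_Y-1)(1-k/d_Y)\bigr),\\
\tau_2&=\tfrac12\bigl(d_Y+k+(1-\nu)\max(m_X,2k)\bigr)\quad\text{(included only if } m_Y\ge2k),\\
\tau_3&=\max\bigl(m_Y,\;k+m_Y/2\bigr).
\end{aligned}$$

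Here $\tau_0$ is the classical exponent. Each of the four can be the unique minimum. With $k=1$, $d_X=2$ and $d_Y=12$, the rounded values are:

| $(\beta_X,\beta_Y)$ | $\tau_0$ | $\tau_1$ | $\tau_2$ | $\tau_3$ |
|---|---|---|---|---|
| $(1.25,\,1.2)$ | **7** | 7.15 | 7.20 | 10 |
| $(4,\,1.2)$ | 7 | **6.70** | 7.20 | 10 |
| $(1.25,\,1.6)$ | 7 | 6.86 | **6.77** | 7.5 |
| $(4,\,4)$ | 7 | 6.06 | 4.17 | **3** |

When both variables have the same $d$ and $\beta$,
$$\tau=\min\Bigl\{d,\ \max\Bigl(\frac d\beta,\ k+\frac d{2\beta}\Bigr)\Bigr\}.$$
Learning then improves the exponent exactly when $2\beta(d-k)>d$.

## 4 Learning Kernels and Critics

Let $\kappa$ be a bounded positive semidefinite kernel on pairs $(x,y)$. Let $\bar\kappa$ be $\kappa$ centered in each of its four arguments under the corresponding marginal. Define, with $0/0=0$,
$$\Lambda(\kappa;P)=\frac{\iint\kappa\,d(P-Q)\,d(P-Q)}{\|\bar\kappa\|_{L^2(Q\times Q)}}.$$

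This covers both families of Xu et al. For a product kernel, the numerator is HSIC. For $\kappa=f\otimes f$, it is the squared mean shift of the critic $f$, and the denominator is the variance of $f$ after removing row and column effects. In either case, $1/\Lambda$ is the order of the held-out size at which the shift reaches one asymptotic null standard deviation.

**Theorem 4.1.** *In Problem 2.1 with noncritical parameters, there are $c,C>0$ such that the following hold for all $L\ge1$ and all training sizes $n$.*

**(a)** *If $n\varepsilon^2\ge C\Gamma(L)$, then for every $P\in\mathcal P(\varepsilon)$, with probability at least $0.9$, Algorithm 1 finds a critic with $\Lambda(f\otimes f;P)\ge L/n$. Its test at level $\alpha\le1/4$ has power at least $3/4$ once $n_{\rm te}\ge C(n/L)\log(1/\alpha)$.*

**(b)** *If $n\varepsilon^2\le c\Gamma(L)$, then for every rule producing a kernel $\hat\kappa$, some $P\in\mathcal P(\varepsilon)$ has $\mathbb E\Lambda(\hat\kappa;P)\le L/(10n)$.*

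**(c)** *If $n\varepsilon^2\le c\Gamma(1)/\log(1/\varepsilon)$, then for every such rule, some $P\in\mathcal P(\varepsilon)$ has $\mathbb E\Lambda(\hat\kappa;P)\le C\varepsilon^2\omega^{-\tau_0}$. A product kernel that uses no training data has $\Lambda\ge c\varepsilon^2\omega^{-\tau_0}$ on all of $\mathcal P(\varepsilon)$.*

*For critical parameters the same holds with $\Gamma$ divided by $\sqrt{\log(1/\varepsilon)}$ in (b) and (c).*

**Algorithm 1** (norms are in Lebesgue $L^2$).

*Phase 1: training on $n$ observations.*

1. Choose $N\ge L$ with $\sqrt{N\Delta(N)}\le2\Gamma(L)$. Take the family of subspaces $\mathcal S_N$ from Lemma A.2.
2. Group the observations into couples $(X,Y),(X',Y')$, and divide the couples into two halves. Let $\hat\delta_1(f)$ and $\hat\delta_2(f)$ be the averages of $f(X,Y)-f(X,Y')$ over the two halves.
3. For each $\mathcal V\in\mathcal S_N$ with orthonormal basis $(\phi_a)$, form $w_{\mathcal V}=\sum_a\hat\delta_1(\phi_a)\phi_a$. Let $f_{\mathcal V}$ be $w_{\mathcal V}/\|w_{\mathcal V}\|_2$ clipped at $\pm\sqrt{n/N}$.
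4. Keep the critic $f=f_{\mathcal V}$ that maximizes $\hat\delta_2$.

*Phase 2: testing on $n_{\rm te}$ new observations.*

5. Run the permutation test with statistic $\sum_if(X_i,Y_i)$, using the group that swaps $Y$ values within fixed couples.

The test is valid in finite samples under every product law.

**Theoretical analysis.** Appendix A proves the upper bounds and Appendix B the lower bounds. The latter all follow from one estimate, Proposition B.6: two independent normalized alternatives from our prior have an inner product $R$ with $\|R\|_p\lesssim p/\Gamma(p)$ for every $p\ge1$.

## 5 Discussion

**Smooth representations are never free.** If $u$ and $v$ were known, $\varepsilon^{-2}K$ samples would suffice at a fixed level. Unless $d_X=d_Y=k$, Corollary 3.2 gives $\tau>k$ at every finite smoothness. When $d_X,d_Y>k$ and the representations are very smooth, the sample size is $\varepsilon^{-2}K\sqrt{M_Y}$.

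**Training can pay off abruptly.** Suppose both variables have the same $d$ and $\beta$, with $d/\beta<2k$ and $\tau<d$, and write $M=M_X=M_Y$. By Theorem 4.1, the best guaranteed $1/\Lambda$ stays at order $\varepsilon^{-2}\omega^d$ until $n$ is within a logarithm of $\varepsilon^{-2}K\sqrt M$. It then falls to $\varepsilon^{-2}K/\sqrt M$, and continues as $K^2/(n\varepsilon^4)$ until it reaches $\varepsilon^{-2}$. At the minimax sample size, holding out a fraction of order $1/M$ is enough.

## 6 Conclusion and Future Work

For two smooth representations of equal dimension, the single function $\Gamma$ describes both the sample size needed for testing and the return on training data. Parts (b) and (c) of Theorem 4.1 concern the criterion $\Lambda$, while Theorem 3.1 bounds the power of every test. We have not treated unequal feature dimensions, adaptation to unknown smoothness, or efficient computation. The logarithmic gap at the critical value also remains open.

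## A Upper Bounds

### A.1 Preliminaries

We drop the subscript $X$ or $Y$ in statements that apply to either variable. For $1\le N\le M$ in the first relation and $1\le N\le M_Y$ in the second,
$$D(N)\ge D(M)=K\omega^{(d-k)/\beta}\ge\max(K,M),\qquad M_Y=\tilde D(M_Y)\le\tilde D(N)\le KD_Y(N).\tag{1}$$
Hence $\Delta(N)\ge N$, the function $\Delta$ jumps only downward, and $\Delta(N)/N$ is nonincreasing. It follows that $\Gamma(L)\le\Gamma(\lambda L)\le\lambda\Gamma(L)$ for $\lambda\ge1$.

The function $x\mapsto\log_\omega\Gamma(\omega^x)$ is therefore Lipschitz. It does not depend on $\omega$, and it equals $x$ for large $x$. So changing $\omega$ by a constant factor changes $\Gamma(L)$ by at most a constant factor, uniformly in $L$.

On each row of the table, $N\Delta(N)$ is a constant times a power of $N$. Since jumps are downward, its infimum over $N\ge1$ is attained at the left endpoint of a row. Evaluating there gives $\Gamma(1)=\omega^\tau$; by (1), exponents from empty rows do not lower the minimum. Thus Corollary 3.2 follows from Theorem 3.1.

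We use three standard facts (Brudnyi, 1970; Edmunds and Triebel, 1996).

- **(F1)** On a cube of side $H$, a function $g$ is uniformly within $CH^s\|g\|_{\mathcal C^s}$ of a polynomial of degree at most $\lfloor s\rfloor$.
- **(F2)** The radius-$B$ ball of $\mathcal C^\beta([0,1]^d)$ contains a sup-norm $t$-net of log-cardinality $O(t^{-d/\beta})$, for $0<t\le1$.
- **(F3)** On the unit cube, $\|\nabla f\|_\infty\lesssim\ell^{-1}\|f\|_\infty+\ell^{\beta-1}\|f\|_{\mathcal C^\beta}$ for $\beta>1$ and $0<\ell\le1$.

Let $\delta$ be the Lebesgue density of $P-Q$, so $|\delta|\le B^3$. Let $\Pi_{\mathcal V}$ be orthogonal projection onto $\mathcal V$ in Lebesgue $L^2$.

### A.2 Lemmas

**Lemma A.1 (Rounding).** *There is $\rho\asymp1/\omega$ with the following property. If $P\in\mathcal P(\varepsilon)$ and $\tilde u,\tilde v$ are uniformly within $\rho$ of $u,v$, then every subspace $\mathcal V$ containing $\operatorname{sign}g(\tilde u,\tilde v)$ has $\|\Pi_{\mathcal V}\delta\|_2\ge\varepsilon/2$.*

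*Proof.* Tile $\mathbb T^{2k}$ by cubes of side $H\ge\rho$, and apply (F1) on each tripled cube. By equivalence of norms on polynomials, the gradient of the approximating polynomial on the tripled cube is at most $C/H$ times its mean absolute value on the original cube. Therefore
$$\int\sup_{|t'-t|_\infty\le\rho}|g(t')-g(t)|\,dt\lesssim H^s+\frac\rho H\int|g|.$$
By (C), the same holds under the law of $(u(X),v(Y))$ induced by $Q$.

Let $A=\mathbb E_Q|g(u,v)|\ge\varepsilon$. Take $H$ to be a small multiple of $1/\omega$, and $\rho$ a small multiple of $H$. Then $\mathbb E_Q|g(u,v)-g(\tilde u,\tilde v)|\le A/4$. The sign function has norm at most one, and its inner product with $\delta$ is at least $A-2(A/4)$. ∎

**Lemma A.2 (Subspaces).** *For each $N\ge1$ there is a family $\mathcal S_N$ of $e^{O(N)}$ subspaces, each of dimension $O(\Delta(N))$, such that every $P\in\mathcal P(\varepsilon)$ has $\|\Pi_{\mathcal V}\delta\|_2\ge\varepsilon/2$ for some $\mathcal V\in\mathcal S_N$.*

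*Proof.* Choose $h\asymp1/\omega$ with $h\le\rho/2$ and $1/h$ an integer. Let $[\cdot]$ denote rounding to $h\mathbb Z^k$. We approximate each representation in one of two ways.

*Full learning, $N\ge M$.* Enumerate an $h$-net, which has log-cardinality $O(M)$. For the nearest element $u_0$, the map $\tilde u=[u_0]$ is within $2h$ of $u$. Its level sets form a partition with $O(K)$ cells.

*Coarse learning, $N<M$.* Put $\ell=N^{-1/d}$ and enumerate an $\ell^\beta$-net, which has log-cardinality $O(N)$. For the nearest element $u_0$, (F3) shows that $u-u_0$ is $O(\ell^{\beta-1})$-Lipschitz. Divide the domain into $O((\omega\ell^{\beta-1})^d)$ cubic patches of side $\asymp h\ell^{1-\beta}$, on each of which $u-u_0$ varies by at most $h$.

On a patch $\pi$, the map $u$ is within $2h$ of $\tilde u=[u_0]+t_\pi$ for some $t_\pi\in h\mathbb Z^k$ with $|t_\pi|\lesssim\ell^\beta$. Since $u_0$ is Lipschitz, $[u_0]$ takes $O(\ell^{(1-\beta)k})$ values on each patch. So the patches and the level sets of $[u_0]$ generate a partition with $O(D(N))$ cells. It depends only on $u_0$, and $\tilde u$ is constant on its cells.

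In rows 1, 2 and 4 of the table, take the functions that are constant on products of cells.

In row 3, also enumerate the $e^{O(K^2)}$ sign patterns $\sigma$ on $(h\mathbb Z/\mathbb Z)^{2k}$. Take the span of
$$\mathbf 1_\pi(y)\,\sigma\bigl([u_0(x)],[v_0(y)]+t\bigr)$$
over patches $\pi$ and grid shifts $|t|\lesssim\ell^{\beta_Y}$. Its dimension is $O\bigl((\omega\ell^{\beta_Y-1})^{d_Y}(\omega\ell^{\beta_Y})^k\bigr)=O(\tilde D(N))$.

In row 5, take the lines spanned by $\sigma([u_0],[v_0])$. Lemma A.1 applies in every case. ∎

**Lemma A.3 (Selection).** *For every $A\ge1$ there is $C$ such that, if $P\in\mathcal P(\varepsilon)$ and $n\varepsilon^2\ge C\sqrt{N\Delta(N)}$, the critic of Algorithm 1 satisfies $\|f\|_2\le1$ and $\langle f,\delta\rangle\ge A\sqrt{N/n}$ with probability at least $0.9$.*

*Proof.* Each $\hat\delta_i(f)$ has mean $\langle f,\delta\rangle$ and variance $O(\|f\|_2^2/n)$. Take $\mathcal V$ from Lemma A.2, and put $a=\|\Pi_{\mathcal V}\delta\|_2\ge\varepsilon/2$. Then $\langle w_{\mathcal V},\delta\rangle=\hat\delta_1(\Pi_{\mathcal V}\delta)$ has mean $a^2$ and variance $O(a^2/n)$. Also $\mathbb E\|w_{\mathcal V}\|_2^2\lesssim a^2+\Delta(N)/n$. By Chebyshev's and Markov's inequalities, with probability at least $0.95$,
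$$\frac{\langle w_{\mathcal V},\delta\rangle}{\|w_{\mathcal V}\|_2}\gtrsim\min\Bigl(\varepsilon,\ \varepsilon^2\sqrt{n/\Delta(N)}\Bigr)\ge\sqrt{CN/n}.$$
Clipping a unit-norm function at $\sqrt{n/N}$ changes it by at most $\sqrt{N/n}$ in $L^1$. This changes its inner product with $\delta$ by at most $B^3\sqrt{N/n}$.

Given the first half, Bernstein's inequality and a union bound give
$$\max_{\mathcal V\in\mathcal S_N}\bigl|\hat\delta_2(f_{\mathcal V})-\langle f_{\mathcal V},\delta\rangle\bigr|\lesssim\sqrt{N/n}$$
with probability at least $0.95$. No implied constant depends on $C$, so a large $C$ suffices. ∎

### A.3 Main Results

*Proof of Theorem 4.1(a).* Centering is an orthogonal projection, so $\Lambda(f\otimes f;P)\ge\langle f,\delta\rangle^2/B^2$. Apply Lemma A.3 with $A=B$.

For the $i$th held-out couple, put
$$Z_i=f(X,Y)+f(X',Y')-f(X,Y')-f(X',Y).$$
If $\sum Z_i>0$, Hoeffding's inequality bounds the permutation $p$-value by $\exp\bigl(-(\sum Z_i)^2/(2\sum Z_i^2)\bigr)$. Given $f$, we have $\mathbb EZ_i=2\langle f,\delta\rangle$ and $\mathbb EZ_i^2\lesssim1$.

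Suppose training succeeded and $n_{\rm te}L/n$ is large. Chebyshev's and Markov's inequalities then bound the $p$-value by $\exp(-cn_{\rm te}L/n)$ with probability at least $0.9$. The overall power is at least $0.81$. ∎

Taking $L=\log(1/\alpha)$ proves the upper bound in Theorem 3.1.

For the fixed kernel in Theorem 4.1(c), use the kernel of the projection onto histograms whose side is a small multiple of $1/\omega$. It is a product kernel. Since $u$ and $v$ are Lipschitz, Lemma A.1 makes the numerator of $\Lambda$ at least $\varepsilon^2/4$. The denominator is at most $B^2$ times the square root of the dimension, which is $O(\omega^{\tau_0})$.

## B Lower Bounds

### B.1 Preliminaries

In this appendix $\omega$ is a large power of two, and $K,M,D,\tilde D,\Gamma$ are defined from it. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

If $q$ is a positive semidefinite quadratic form and $\sigma$ is a vector of independent signs, then
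$$\|q(\sigma)\|_p\lesssim\mathbb Eq(\sigma)+p\|q\|\qquad(p\ge1),\tag{2}$$
where $\|q\|$ is the maximum of $q$ on the Euclidean unit sphere. This follows from the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) and the bound $\|A\|_F^2\le\|A\|_{\rm op}\operatorname{tr}A$ for positive semidefinite $A$.

**A basis for the link.** Let $\Xi=\{\xi\in\mathbb Z^k:\omega/2\le|\xi|_\infty\le3\omega\}$, so $|\Xi|\lesssim K$. Write $e_\xi$ for the Fourier characters of $\mathbb T^k$. There are real orthonormal functions $\psi_1,\dots,\psi_K$ in the span of $\{e_\xi:\xi\in\Xi\}$ such that
$$\sum_a|\psi_a(t)|\lesssim\sqrt K,\qquad\psi_a(t_1+\tfrac12,t_2,\dots,t_k)=-\psi_a(t).\tag{3}$$
To obtain them, take the $2\omega$ periodized Meyer wavelets of one level (Meyer, 1992). They are orthonormal and rapidly decaying, with frequencies between $2\omega/3$ and $8\omega/3$ in absolute value. Form the $\omega$ normalized differences of wavelets half a period apart, and take tensor products. Write $\psi=(\psi_a)_a$.

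**A random representation.** Choose $J$ with $2^{J\beta}\le\omega<2^{(J+1)\beta}$. Let $\chi$ be smooth, equal to one on $[0,1]^d$, and supported in $(-1,2)^d$. Put
$$u(x)=(x_1,\dots,x_k)+\gamma\sum_{j=3}^J2^{-j\beta}\sum_{\zeta\in\mathbb Z^d}\chi(2^jx-\zeta)\bigl(a_{j\zeta}+b_{j\zeta}(2^jx-\zeta)\bigr).$$
The coefficients $a_{j\zeta}\in\mathbb R^k$ and $b_{j\zeta}\in\mathbb R^{k\times d}$ have period $2^{j-1}$ in each coordinate of $\zeta$. Subject to this, their entries are i.i.d. with a smooth density supported in $[-1,1]$.

The derivatives of order $r$ of the level-$j$ term are $O(\gamma2^{j(r-\beta)})$. Summing over $j$ shows that the perturbation has $\mathcal C^\beta$ norm and gradient $O(\gamma)$.

Fix $\gamma$ small. Then $\|u\|_{\mathcal C^\beta}\le2$, and
$$x\mapsto(t,z)=(u(x),x_{k+1},\dots,x_d)$$
is a diffeomorphism of $\mathbb T^d$ with Jacobian in $[1/2,2]$. For uniform $X$, the density of $u(X)$ therefore lies in $[1/2,2]$. The perturbation has period $1/2$, so (3) gives $\int\psi(u(x))\,dx=0$.

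Let $\mathcal D_j$ be the dyadic cubes of side $2^{-j}$. Put $N_j=2^{jd}$ and $\eta_j=2^{-j(\beta-1)}$. Then $N_J\asymp M$, $N_J\le M$, and
$$K/D(N_j)=(\omega\eta_j)^{-(d-k)},\qquad K/\tilde D(N_j)=2^{j\beta k}(\omega\eta_j)^{-d}.\tag{4}$$
Statements involving $\tilde D$ refer to the $Y$ side.

Let $\mathcal F_j$ be generated by the levels up to $j$, with $\mathcal F_2$ trivial. Let $u_j$ be $u$ truncated at level $j$. We use two properties of the construction.

- On a cube of $\mathcal D_j$, $j\ge3$, its *own* coefficients $(a,b)$ enter only through the affine term $\gamma2^{-j\beta}(a+b(2^jx-\zeta))$.
- The cubes of $\mathcal D_j$ can be given $c_d=O(1)$ colors so that cubes of one color involve disjoint sets of level-$j$ coefficients.

**The overlap matrix.** Fix any realization $u^\circ$ of the construction. For $2\le i\le J$ and $I\in\mathcal D_i$, define
$$W=\int\psi(u^\circ(x))\psi(u(x))^\top dx,\qquad W_I=2^{(J-i)/2}\int_I\psi(u^\circ(x))\,\mathbb E[\psi(u(x))\mid\mathcal F_i]^\top dx.$$
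The density bounds give $\|W\|_{\rm op}\le2$. For a positive semidefinite quadratic form $q$ on $K\times K$ matrices, put
$$S(q)=\sum_{i=2}^J\sum_{I\in\mathcal D_i}q(W_I).$$
All bounds in the next subsection are uniform in $u^\circ$.

### B.2 Lemmas

**Lemma B.1 (Decorrelation).** *Let $\xi\in\Xi$, $2\le i,j\le J$, and $f_\xi(x)=\mathbb E[e_\xi(u(x))\mid\mathcal F_i]$. For every fixed $r$, we have $|f_\xi|\lesssim2^{-r(J-i)}$. If $x,x'$ lie in one cube of $\mathcal D_i$, then*
$$\bigl|\mathbb E[f_\xi(x)\overline{f_\xi(x')}\mid\mathcal F_j]\bigr|\lesssim2^{-r(J-i)}\bigl(1+\omega\eta_j|x-x'|\bigr)^{-d-1}.$$

*Proof.* We have $f_\xi(x)=e_\xi(u_i(x))\,\mathbb Ee_\xi(u(x)-u_i(x))$. For $i<J$, the remainder $u(x)-u_i(x)$ has an independent summand $\gamma2^{-(i+1)\beta}a$. The characteristic function of $a$ decays faster than any power, and $|\xi|2^{-i\beta}\asymp2^{\beta(J-i)}$. This proves the first claim.

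If $j<i$, then $u_i(x)-u_i(x')$ has a summand $\gamma\eta_{j+1}b(x-x')$ that is independent of $\mathcal F_j$ and of the other summands. Its characteristic function supplies the last factor.

If $j\ge i$, then $\omega\eta_j|x-x'|\lesssim2^{\beta(J-i)}$, so the first claim with a larger $r$ suffices. ∎

**Lemma B.2 (One cube).** *For $2\le i,j\le J$, $I\in\mathcal D_i$, and any fixed matrix $A$,*
$$\mathbb E[\|W_I\|_F^2\mid\mathcal F_j]\lesssim2^{-(J-i)}\frac{K^2}{D(N_j)}|I|,\tag{5}$$
$$\mathbb E[\langle A,W_I\rangle^2\mid\mathcal F_j]\lesssim2^{-(J-i)}\frac K{\tilde D(N_j)}\int_I|A^\top\psi(u^\circ(x))|^2dx.\tag{6}$$

*Proof.* Use the coordinates $(t,z)$ defined by $u^\circ$, with $dx=\mathcal J\,dt\,dz$. Applying Bessel's inequality in each matrix index gives, for bounded $F$,
$$\Bigl\|\int F\,\psi(u^\circ)\,\mathbb E[\psi(u)\mid\mathcal F_i]^\top dx\Bigr\|_F^2\le\sum_{\xi\in\Xi}\int\Bigl|\int Ff_\xi\mathcal J\,dz\Bigr|^2dt.\tag{7}$$
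When $d=k$, the integral over $z$ is absent.

Take $F=\mathbf 1_I$, expand the square, and apply Lemma B.1 with $|x-x'|\ge|z-z'|$. Integration over $z'$ gives $O((\omega\eta_j)^{-(d-k)})$, and integration over $(t,z)$ gives $O(|I|)$. With (4), this proves (5).

For (6), write $\psi(u^\circ(x))^\top A\psi(t)=\sum_\xi c_\xi(x)e_\xi(t)$. Then $\sum_\xi|c_\xi(x)|^2=|A^\top\psi(u^\circ(x))|^2$, and
$$\langle A,W_I\rangle=2^{(J-i)/2}\sum_\xi Z_\xi,\qquad Z_\xi=\int_Ic_\xi f_\xi.$$
We claim that
$$\mathbb E\Bigl[\Bigl|\sum_\xi Z_\xi\Bigr|^2\Bigm|\mathcal F_j\Bigr]\lesssim2^{\beta k(J-i)}\,2^{j\beta k}\sum_\xi\mathbb E[|Z_\xi|^2\mid\mathcal F_j].$$
For $j\ge i$ this is Cauchy–Schwarz, since $|\Xi|\lesssim2^{J\beta k}$.

For $j<i$, let $a$ be the own coefficient of the level-$(j+1)$ cube containing $I$. Then $Z_\xi$ depends on $a$ only through the factor $e_\xi(\gamma2^{-(j+1)\beta}a)$. The argument of this character has density $O(2^{j\beta k})$ on $\mathbb T^k$, so Parseval's identity gives the claim.

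Finally, Lemma B.1 and $2|c_\xi(x)c_\xi(x')|\le|c_\xi(x)|^2+|c_\xi(x')|^2$ give
$$\mathbb E[|Z_\xi|^2\mid\mathcal F_j]\lesssim2^{-r(J-i)}(\omega\eta_j)^{-d}\int_I|c_\xi|^2.$$
Take $r\ge\beta k+2$ and use (4). ∎

**Lemma B.3 (Cancellation between cubes).** *For $p\ge1$,*
$$\|q(W)\|_p\lesssim\|S(q)\|_p+p\min\bigl(\|S(q)\|_p,\ \|q\|K/M\bigr).$$

*Proof.* Put $U_i=\mathbb E[W\mid\mathcal F_i]$, so $U_J=W$. Since $\mathcal D_2$ has $O(1)$ cubes, $q(U_2)\lesssim S(q)$. For $i\ge3$,
$$U_i-U_{i-1}=2^{-(J-i)/2}\sum_{I\in\mathcal D_i}\bigl(W_I-\mathbb E[W_I\mid\mathcal F_{i-1}]\bigr).$$
Within one color the summands are independent given $\mathcal F_{i-1}$. By conditional symmetrization, the $L^{2p}$ norm of $q^{1/2}$ of their sum is at most twice that of $q^{1/2}(\sum\sigma_IW_I)$, for independent signs $\sigma_I$.

Apply (2) to these signs. The mean is at most $S(q)$. The norm of the form is $\sup_{|\theta|=1}q(\sum\theta_IW_I)$, which is also at most $S(q)$.

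For the other bound on this norm, apply (7) with $F=\sum\theta_I\mathbf 1_I$, and use the first claim of Lemma B.1. For large $r$,
$$\Bigl\|\sum\theta_IW_I\Bigr\|_F^2\lesssim2^{J-i}\,2^{-2r(J-i)}K2^{-id}\lesssim K/M.$$
Now sum over colors and levels by the triangle inequality for $q^{1/2}$. The weights $2^{-(J-i)/2}$ are summable. ∎

**Lemma B.4 (Concentration across scales).** *Suppose that deterministic numbers $h_j>0$ satisfy $\mathbb E[q(W_I)\mid\mathcal F_j]\le2^{-(J-i)}h_j|I|$ for all $i,j$ and $I\in\mathcal D_i$. Put $S_j=\mathbb E[S(q)\mid\mathcal F_j]$. Then $S_j\le2h_j$, and for $p\ge1$ and $2\le j_0\le J$,*
$$\mathbb E[S(q)^p\mid\mathcal F_{j_0}]^{1/p}\lesssim S_{j_0}+p\sum_{j>j_0}\frac{h_j}{N_j}.$$

*Proof.* The first claim follows by summation. The second is trivial if $j_0=J$.

For $j>j_0$, group the terms of $S_j$ with $i\ge j$ by the cube of $\mathcal D_j$ that contains $I$. Each group lies in $[0,b_j]$, where $b_j=2h_j/N_j$. Groups of one color are independent given $\mathcal F_{j-1}$. The terms with $i<j$ are nonnegative and $\mathcal F_{j-1}$-measurable.

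Apply Hölder's inequality across colors, as in Janson (2004), and use $e^x\le1+x+x^2$ on $[0,1]$. This gives
$$\mathbb E[e^{\lambda S_j}\mid\mathcal F_{j-1}]\le\exp\bigl(\lambda(1+c_d\lambda b_j)S_{j-1}\bigr)\qquad\text{if }0\le c_d\lambda b_j\le1.$$
Start at $j=J$ with $\lambda=(4c_d\sum_{j>j_0}b_j)^{-1}$ and iterate downward. The coefficient stays below $2\lambda$, because $\prod_{j>j_0}(1+2c_d\lambda b_j)\le e^{1/2}$. Thus $\mathbb E[e^{\lambda(S(q)-2S_{j_0})}\mid\mathcal F_{j_0}]\le1$, which gives the moment bound. ∎

Define $H(p)=K/D(p)+p/M$ for $1\le p<M$, and $H(p)=1$ for $p\ge M$. By (1), $H\le2$.

**Lemma B.5 (Overlap of two representations).** *Let $F=\|W\|_F^2$ and $S_F=S(\|\cdot\|_F^2)$. Then*
$$S_F\lesssim K^2/M,\qquad\mathbb EF\lesssim K^2\omega^{-d},\qquad\|F\|_p\lesssim KH(p)\quad(p\ge1).$$
*For $1\le p<M$,*
$$\|S_F\|_p\lesssim\frac{K^2}{D(p)}+\frac{pK}M\min\Bigl(1,\frac{K^2}M\Bigr)\le KH(p).\tag{8}$$

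*Proof.* The first bound is (5) with $j=J$, combined with (1). The second is (5) with $j=2$, combined with Lemma B.3 at $p=1$.

For (8), apply Lemma B.4 with $h_j\asymp K^2/D(N_j)$ and $N_{j_0}\asymp p$. The terms $h_j/N_j$ are proportional to $N_j^{\vartheta-1}$, where $\vartheta=(\beta-1)(1-k/d)$.

- If $\vartheta<1$, their sum times $p$ is $O(K^2/D(p))$.
- If $\vartheta\ge1$, their sum times $p$ is $O\bigl(pK^2\log\omega/(MD(M))\bigr)$. Here $d>k$, so $D(M)\ge\max(K\omega^{1/\beta},M)$. Hence $K\log\omega/D(M)\lesssim\min(1,K^2/M)$.

Lemma B.3 now bounds $\|F\|_p$ for $p<M$. For $p\ge M$, use $F\le4K$. ∎

### B.3 The Overlap of Two Alternatives

Draw $u$ and $v$ independently as above, and an independent $K\times K$ matrix $G$ of independent signs. Put
$$g_G(t,t')=K^{-1}\psi(t)^\top G\psi(t'),\qquad\varphi(x,y)=g_G(u(x),v(y)).$$
For an absolute constant $C_0$, the event $\mathcal E=\{\|G\|_{\rm op}\le C_0\sqrt K\}$ has probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). Our prior is the law of $\varphi$ given $\mathcal E$.

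**Proposition B.6.** *Let $R=\langle\varphi,\varphi'\rangle$ for two independent draws from the prior. Then $|R|\lesssim1$ and $\mathbb ER^2\lesssim\omega^{-2\tau_0}$. For noncritical parameters,*
$$\|R\|_p\lesssim p/\Gamma(p)\qquad(p\ge1).$$
*For critical parameters this holds with an extra factor $\sqrt{\log\omega}$.*

*Proof.* Boundedness follows from (3). We work with unconditioned $G,G'$ and insert the indicator $\mathbf 1$ of $\mathcal E\cap\mathcal E'$. This changes moments by a factor of at most four.

Let $W_X$ be the overlap matrix of $(u,u')$, with $u$ in the role of $u^\circ$. Define $W_Y$ from $(v,v')$ in the same way. Let $F_X,F_Y$ be their squared Frobenius norms. Then
$$R=K^{-2}\langle G^\top W_XG',W_Y\rangle.$$
For fixed matrices $V,V'$,
$$\mathbb E_{G,G'}\langle G^\top VG',V'\rangle^2=\|V\|_F^2\|V'\|_F^2.\tag{9}$$
So Lemma B.5 gives the bound on $\mathbb ER^2$.

Fix $p$ and write $\Gamma=\Gamma(p)$. It suffices to prove $\|R^2\mathbf 1\|_p\lesssim p^2/\Gamma^2$. If $p\ge\max(M_Y,K^2)$, then $\Gamma=p$ and boundedness suffices. We assume otherwise.

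We will use the inequality
$$\frac{H_X(p)}{KD_Y(p)}\le\frac{2p}{\Gamma^2}\qquad(p<M_Y).\tag{10}$$
By (1), $\Gamma^2\le NKD_Y(N)$ whenever $\max(p,M_X)\le N\le M_Y$. Taking $N=p$ proves (10) when $p\ge M_X$. When $p<M_X$, its left side is at most
$$\frac1{D_X(p)D_Y(p)}+\frac p{M_XKD_Y(M_X)},$$
and each term is at most $p/\Gamma^2$.

**Case 1: $M_Y\le K^2$.** Apply Khintchine's inequality in $G$. Then apply (2) to the form $G'\mapsto\|W_XG'W_Y^\top\|_F^2$, which has mean $F_XF_Y$ and norm at most $16$. Since the two sides are independent,
$$\|R^2\|_p\lesssim\frac p{K^4}\bigl(\|F_X\|_p\|F_Y\|_p+p\bigr)\lesssim\frac{pH_X(p)H_Y(p)}{K^2}+\frac{p^2}{K^4}.$$
The last term is at most $p^2/\Gamma^2$, because $\Gamma\le K^2$. For the first term, use $\Gamma^2\le pK^2$ if $p\ge M_Y$. If $p<M_Y$, use (10) and $\Gamma^2\le M_YK^2$.

**Case 2: $M_Y>K^2$.** Put $N_*=\max(p,M_X,K^2)\le M_Y$. By the definition of $\Gamma$,
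$$\Gamma^2\le N\tilde D(N)\quad(N_*\le N\le M_Y),\qquad\text{and in particular}\quad\Gamma\le M_Y.\tag{11}$$
Choose a level $j_0$ on the $Y$ side with $N_{j_0}\asymp N_*$, such that $N_j\ge N_*$ for all $j_0<j\le J$. Write $W_I^Y$ and $\mathcal F_j^Y$ for the pieces and the filtration belonging to $v'$.

*Step 1: the fine scales of $v'$.* Condition on everything except $v'$. Put $A=K^{-2}G^\top W_XG'$, so that $R^2=\langle A,W_Y\rangle^2$. On $\mathcal E\cap\mathcal E'$ we have $\|A\|_{\rm op}\lesssim1/K$, and hence $K|A^\top\psi(t)|^2\lesssim1$ by (3).

By (6), Lemma B.4 applies to the form $\langle A,\cdot\rangle^2$ with $h_j\asymp1/\tilde D(N_j)$. By (11), each term of $\sum_{j>j_0}h_j/N_j$ is $O(\Gamma^{-2})$. The terms form a geometric progression whose ratio differs from one unless $\nu=1$. There are only $O(1)$ terms if $m_X=m_Y$. So the sum is $O(\Gamma^{-2})$, except for critical parameters, where it is $O(\Gamma^{-2}\log\omega)$. This is the only place where criticality matters, and we omit that factor below.

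Define the quadratic form
$$q(V)=K^{-4}\,\mathbb E\Bigl[\sum_I\langle G^\top VG',W_I^Y\rangle^2\Bigm|\mathcal F_{j_0}^Y\Bigr],$$
where the sum runs over cubes of all levels and the expectation is over the fine levels of $v'$ only. Lemmas B.3 and B.4 give
$$\|R^2\mathbf 1\|_p\lesssim p\,\|q(W_X)\mathbf 1\|_p+p^2/\Gamma^2.$$
It remains to prove $\|q(W_X)\mathbf 1\|_p\lesssim p/\Gamma^2$.

Lemma B.4 also gives $q(W_X)\mathbf 1\lesssim1/\tilde D(N_*)$. By (11), this finishes the proof if $N_*=p$. Assume from now on that $p<N_*$. By (6) and the density bound for $v$, all real matrices $G,V,G'$ satisfy
$$q(V)\lesssim\frac{\|G^\top VG'\|_F^2}{K^3\tilde D(N_*)}.\tag{12}$$

*Step 2: the representation $u'$.* If $N_*=K^2$, let $\mathcal W=\{W_X\}$. Otherwise $N_*=M_X$, and we let $\mathcal W$ be the list of all pieces $W_I^X$. In both cases, $\|W_X\|_{\rm op}\le2$ and Lemma B.5 give
$$\sum_{V\in\mathcal W}\|V\|_{\rm op}^2\lesssim\frac{K^2}{N_*},\qquad\Bigl\|\sum_{V\in\mathcal W}\|V\|_F^2\Bigr\|_p\lesssim KH_X(p).\tag{13}$$
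Put $T=\sum_{V\in\mathcal W}q(V)$. We claim that
$$\|q(W_X)\mathbf 1\|_p\lesssim\|T\mathbf 1\|_p+p/\Gamma^2.$$
In the first case there is nothing to prove. In the second, (12) gives $\|q\|\lesssim1/(K\tilde D(N_*))$ on $\mathcal E\cap\mathcal E'$. The form $q$ does not depend on $u'$, so Lemma B.3 applies to $u'$. Its extra term is $O\bigl(p/(M_X\tilde D(M_X))\bigr)$, which is $O(p/\Gamma^2)$ by (11).

*Step 3: the links.* The variable $T$ is a positive semidefinite quadratic form in $G$. On $\mathcal E'$, (11)–(13) give $T\lesssim\|G\|_F^2/\Gamma^2$ for every real $G$.

Similarly, $\mathbb E_GT$ is such a form in $G'$. Since $\mathbb E_G\|G^\top VG'\|_F^2=K\|VG'\|_F^2$, we have $\mathbb E_GT\lesssim\|G'\|_F^2/\Gamma^2$ for every real $G'$. Applying (2) first in $G$ and then in $G'$ yields
$$\|T\mathbf 1\|_p\le\|T\mathbf 1_{\mathcal E'}\|_p\lesssim\|\mathbb E_{G,G'}T\|_p+p/\Gamma^2.$$

*Step 4: the coarse scales.* By (9),
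$$\mathbb E_{G,G'}T=K^{-4}\Bigl(\sum_{V\in\mathcal W}\|V\|_F^2\Bigr)\,\mathbb E[S_F^Y\mid\mathcal F_{j_0}^Y].$$
The two random factors are independent. By (13), conditional Jensen's inequality and (8),
$$\|\mathbb E_{G,G'}T\|_p\lesssim\frac{H_X(p)}{KD_Y(p)}+\frac p{M_Y^2}.$$
This is $O(p/\Gamma^2)$ by (10) and (11). ∎

### B.4 Main Results

We have $\|g_G\|_2=1$ and $\|g_G\|_\infty\lesssim1$. So $\|g_G\|_1\gtrsim1$, and $\int|\varphi|\ge1/C_1$ for a constant $C_1$. Bernstein's inequality for trigonometric polynomials gives $\|g_G\|_{\mathcal C^s}\lesssim\omega^s$.

Let $\omega$ be the largest power of two below a small constant times $\varepsilon^{-1/s}$. By Appendix A.1, this choice changes $\Gamma$ only by a constant factor. The density $1+C_1\varepsilon\varphi$ then defines a law $P_\varphi\in\mathcal P(\varepsilon)$ with uniform marginals.

Let $\mathcal L_\varphi$ be the likelihood ratio of $n$ observations from $P_\varphi$ against the uniform law, and let $\mathbb E_0$ denote expectation under the latter. With $Z=nC_1^2\varepsilon^2|R|$,
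$$\mathbb E_0[\mathcal L_\varphi\mathcal L_{\varphi'}]=(1+C_1^2\varepsilon^2R)^n\le e^Z.$$

Suppose $n\varepsilon^2\le c\Gamma(L)$ for a small $c$, with the stated correction for critical parameters. Proposition B.6, together with monotonicity of $\Gamma$ and of $L^p$ norms, gives $\|Z\|_p\le\max(p,L)/100$ for all $p\ge1$. Expanding the exponential and using $p^p/p!\le e^p$,
$$\mathbb Ee^{2Z}\le e^{L/50}+\sum_{p\ge1}(e/50)^p\le e^{L/10}.\tag{14}$$

*Proof of the lower bound in Theorem 3.1.* Take $L=\log(1/\alpha)$. By Cauchy–Schwarz, a test of level $\alpha$ under the uniform law has prior-averaged power at most
$$(\alpha\,\mathbb Ee^Z)^{1/2}\le\alpha^{0.45}<3/4.$$
So its power is below $3/4$ at some $P_\varphi$. ∎

*Proof of Theorem 4.1(b).* Let $\kappa^\circ$ be the learned kernel after centering under the uniform law and normalizing in $L^2$, or zero if the centered kernel vanishes. Since $\varphi$ is centered in both arguments,
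$$\Lambda(\hat\kappa;P_\varphi)=C_1^2\varepsilon^2\langle\kappa^\circ,\varphi\otimes\varphi\rangle\ge0.$$
Average over the prior and the data. For each integer $r\ge1$, Cauchy–Schwarz gives
$$\mathbb E\langle\kappa^\circ,\varphi\otimes\varphi\rangle^r=\mathbb E_0\bigl\langle(\kappa^\circ)^{\otimes r},\ \mathbb E_\varphi[\mathcal L_\varphi\varphi^{\otimes2r}]\bigr\rangle\le\bigl(\mathbb E[e^ZR^{2r}]\bigr)^{1/2}.\tag{15}$$
Take $r=\lceil L\rceil\le2L$. By Jensen's inequality, Cauchy–Schwarz and (14),
$$\mathbb E\Lambda\le\frac{\|Z\|_{4r}}n\bigl(\mathbb Ee^{2Z}\bigr)^{1/(4r)}\le\frac{8L\,e^{1/40}}{100\,n}\le\frac L{10n}.$$
Some $P_\varphi$ does no better than this average. ∎

*Proof of the lower bound in Theorem 4.1(c).* Put $\lambda=\log\omega$. Under the hypothesis of (c), the derivation of (14) applies to $\lambda Z$ with $L=1$, so $\mathbb Ee^{\lambda Z}\lesssim1$. By Hölder's inequality, boundedness of $R$, and Proposition B.6,
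$$\mathbb E[e^ZR^2]\lesssim(\mathbb ER^2)^{1-1/\lambda}\lesssim\omega^{-2\tau_0}.$$
Now apply (15) with $r=1$. ∎
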